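# The Price of Merging in Similarity Search: Tight Bounds for Heavy-Hitter Sketches over Arbitrarily Correlated Hash Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

SLASH (Meisburger and Shrivastava, 2020) finds near neighbors without computing distances, by merging the query's hash buckets into one small heavy-hitter sketch. It uses $n^{\rho/(1-\rho)}$ tables where classical locality sensitive hashing (LSH) uses $n^\rho$, so it is sub-linear only for $\rho<1/2$. We show that both limitations are inherent in this design.

We allow any data-independent assignment of $L$ keys to each point, and any $s$-bit sketch of (identifier, key) pairs. Like a heavy-hitter summary, the sketch must stay correct when its input is reordered or when occurrences of far points are erased. In Hamming space, in Euclidean space, and for Jaccard similarity on sets of equal size, we prove
$$L=\tilde\Omega\big((n/s)^{\min\{1,\ \rho/(1-\rho)\}}\big),$$
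even if the index may return $n/10$ candidates. For $\rho\le1/2$ this is tight up to $n^{o(1)}$ factors, for all sketch sizes from logarithmic to linear. For strings keyed by subsets of their coordinates, we prove the same bound for linear sketches that cancel collisions against each other. This second bound assumes that far points may carry weights. It holds over finite fields, and over the reals under an extra gap condition.

## 1 Introduction

Near-neighbor search asks for a point, among $n$ stored points, that is close to a query $q$. The standard solution in high dimensions is LSH [11]. It retrieves about $n^\rho$ candidates from about $n^\rho$ hash tables and checks their distances. Here $\rho<1$ depends on the space and on the gap between near and far points. When the data is spread over a cluster, collecting and checking these candidates is expensive.

**Search by Counting:** A near point collides with the query more often than a far point does, so candidates can be ranked by frequency [21]. SLASH [15] replaces each bucket by a small mergeable sketch [14] and reads the answer from the merge of the query's sketches. Its analysis needs $n^{\rho/(1-\rho)}$ tables and the "strong LSH" condition $\rho<1/2$. (In [15] the letter $\rho$ denotes our $\rho/(1-\rho)$.) The same ratio is the stability parameter of the later group-testing index FLINNG [10]. Sketches of collision counts have also been used to compress the dataset itself [9].

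**Why One Might Hope for More:** The exponent comes from comparing the near point's count with the total count of all far points, over independent tables. Each ingredient looks improvable. A sketch with an $\ell_2$ guarantee tolerates much more noise. Correlated tables might concentrate the false collisions on a few points. A sketch could give rare keys more weight, or use signs so that false collisions cancel.

**Existing Lower Bounds Do Not See the Sketch:** O'Donnell, Wu and Zhou [17] determined the best $\rho$ of a single hash function in Hamming and Euclidean space. Later work treats filters, set similarity and time–space trade-offs [2, 4, 7, 8]. These results concern the collision probabilities of one filter, or the cost of scanning candidate lists. With equal insertion and query costs they give at most $n^\rho$, which classical LSH attains. We know of no earlier lower bound that exceeds $n^\rho$ for small merged sketches.

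**Our Focus and Contributions:** We determine what it costs to merge everything into one sketch.

**1. A tight trade-off for arbitrary keys.** Suppose the keys are data-independent, and the sketch sees no coordinates of the data and tolerates reordering and erasures. For $\rho\le 1/2$, the optimal number of keys is $(n/s)^{\rho/(1-\rho)}n^{\pm o(1)}$. For $\rho\ge1/2$, nearly $n/s$ keys are needed (Theorems 1 and 2). Theorem 1 also covers different keys for insertions and queries, provided the sketch reads only identifiers or $\rho\le 1/3$.

**2. Cancellation between concatenated keys does not help.** Sketches that rely on cancellation need not tolerate erasures. Theorem 3 gives the same exponent for linear sketches of weighted strings, keyed by arbitrary subsets of coordinates. Over the reals it assumes that the far threshold is at most half the near threshold.

## 2 Background

### 2.1 Instances and LSH

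An *instance* consists of a query $q$ and points $x_1,\dots,x_n$. Exactly one point $x_{i^*}$ is *near* $q$, and all others are *far*. These are 1-bounded instances in the terminology of [15].

If a hash family makes near pairs collide with probability at least $p_1$ and far pairs with probability at most $p_2$, its exponent is $\ln p_1/\ln p_2$. We consider four spaces, with fixed parameters $c>1$, $0<p_2<p_1<1$ and $0<j_2<j_1<1$.

| Space | Near | Far | $\rho$ |
|---|---|---|---|
| Strings of length $d$ | $\ge p_1d$ agreements | $\le p_2d$ agreements | $\ln p_1/\ln p_2$ |
| Hamming cube | distance $\le r$ | distance $\ge cr$ | $1/c$ |
| Euclidean space | distance $\le r$ | distance $\ge cr$ | $1/c^2$ |
| Sets of equal size | Jaccard $\ge j_1$ | Jaccard $\le j_2$ | $\ln\frac{2j_1}{1+j_1}\big/\ln\frac{2j_2}{1+j_2}$ |

In the first two rows, sampling a coordinate gives exponent at most $\rho$. In the last two, exponent $\rho+o(1)$ is attainable with near collision probability $n^{-o(1)}$. For Euclidean space this is the result of [3]. For sets the exponent is due to [8]. One way to obtain it is to apply MinHash to the $\lceil\sqrt{\log n}\,\rceil$-fold Cartesian power of each set. We count keys, not the time to compute them. Hidden constants may depend on the fixed parameters.

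### 2.2 Mergeable Sketches

A mergeable summary keeps its guarantee under every merge order [1]. Merging one item at a time therefore gives a streaming algorithm that is correct in every order.

The Misra–Gries summary [16] is an example. It keeps $k$ counters and never overestimates a frequency. During both insertions and merges, it discards occurrences only in groups of at least $k+1$ distinct identifiers [1].

## 3 Our Model: Merged-Sketch Indexes

**Keys:** The index draws two maps $Q$ and $U$ from any joint distribution that does not depend on the instance. A data point $x$ is inserted under the keys $U(x)$, and a query reads the keys $Q(q)$. We assume $|Q(q)|\le L_q$ and $|U(x)|\le L_u$, and write
$$L=\sqrt{L_qL_u},\qquad R(q,x)=Q(q)\cap U(x),\qquad f(q,x)=|R(q,x)|.$$
The keys need not come from independent tables, or from tables at all.

**Sketch:** A one-pass algorithm with at most $2^s$ states, $s\ge1$, reads pairs $(i,a)$ with $a\in R(q,x_i)$. It then outputs a list of at most $n/10$ identifiers. It may be randomized, and it has free access to $q$, to the key maps, and to a random string of its own.

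**Definition 1.** A stream is *admissible* if it consists, in any order, of all pairs $(i^*,a)$ with $a\in R(q,x_{i^*})$ and any subset of the pairs of the far points. The index is *correct* if, on every instance,
$$\mathbb E_{Q,U}\ \min_{\text{admissible streams}}\ \Pr[\,i^*\text{ is in the list}\,]\ \ge\ \tfrac12 .$$

**Why allow erasures?** Erasing occurrences of far points only makes the near point heavier relative to the rest. Suppose the correctness of an index follows from a worst-case $\ell_p$ heavy-hitter guarantee, with or without a tail bound. Then it satisfies Definition 1. The analysis of SLASH is of this kind, with $Q=U$ and a sketch that reads only identifiers.

## 4 Analysis: Lower and Upper Bounds

Throughout, let $\gamma=\min\{1,\rho/(1-\rho)\}$.

**Theorem 1 [Main Result].** *Consider any of the four spaces, with dimension (or set size) $\lceil\ln^5n\rceil$ and a suitable radius or alphabet. Suppose a correct merged-sketch index satisfies at least one of the following:*

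- *(a) the sketch reads only the identifier $i$ of each pair;*
- *(b) $Q=U$ and $L_q=L_u$;*
- *(c) $\rho\le1/3$.*

*Then*
$$L=\Omega\Big(\Big(\frac{n}{s\log^3n}\Big)^{\gamma}\Big).$$

**Proof:** See Appendix 1.

The matching upper bound is the SLASH construction, with the sketch size kept as a parameter.

**Theorem 2.** *Take an LSH family with probabilities $p_1>p_2$ and exponent $\rho$ bounded away from 1, and let $1\le k\le n$. For large $n$, there is a correct index that satisfies (a) and (b), outputs one identifier, and has*
$$L=O\big(p_1^{-1}(n/k)^{\rho/(1-\rho)}\log n\big),\qquad s=O(k\log(nL)).$$

**Proof:** Use $L=\lceil48p_1^{-K}\ln n\rceil$ independent tables, each concatenating $K=\lceil\ln(100n/k)/\ln(p_1/p_2)\rceil$ hashes. Put $\mu=Lp_1^K$. The near count has mean at least $\mu$, and each far count has mean at most $\mu k/(100n)$.

By Chernoff bounds, with probability $1-o(1)$ the near count is at least $\mu/2$ and every far count is below $\mu/4$. By Markov's inequality, with probability at least $0.9$ the far counts sum to at most $k\mu/10$.

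Run Misra–Gries with $k$ counters. Every discarded group contains at least $k$ far occurrences. So on any admissible stream the near point loses at most $\mu/10$ occurrences, and its counter is the largest. ∎

**Tightness:** For $\rho\le1/2$, the two theorems match up to polylogarithmic factors for strings and the cube. They match up to $n^{o(1)}$ for the other two spaces.

**Comment on the Strong LSH Condition:** If $\rho\ge1/2$ and $s=n^{o(1)}$, Theorem 1 gives $L\ge n^{1-o(1)}$. The threshold in [15] is therefore exact for its design.

**Corollary for the Classical Number of Tables:** Under the hypotheses of Theorem 1 with $\rho\le1/2$, using only $n^{\rho+o(1)}$ keys forces $s\ge n^{\rho-o(1)}$. The sketch must then be essentially as large as the candidate list it replaces.

### 4.1 Sketches with Cancellation

**Definition 2.** A *linear index* for strings, over a field $\mathbb F$, works as follows. Given $q$, it draws a family $\mathcal F$ of at most $L$ subsets of $[d]$ and vectors $v_{i,S}\in\mathbb F^s$, independently of the data. It observes
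$$y=\sum_{i=1}^n\sigma_i\sum_{S\in\mathcal F}\mathbf 1\big[x_i|_S=q|_S\big]\,v_{i,S}$$
and outputs at most $n/10$ identifiers. The near point has weight $\sigma_{i^*}=1$. The far weights are unknown elements of $\mathbb F$ if the field is finite, and of $[-1,1]$ if $\mathbb F=\mathbb R$. The index is *correct* if it lists $i^*$ with probability at least $1/2$, for every instance and all such weights.

The keys may overlap and have different lengths, and individual collisions cannot be erased. Over $\mathbb F_2$, the weights only allow a far point to be absent from the dataset.

**Theorem 3.** *Let $d=\lceil\ln^5n\rceil$, with an alphabet of at least two letters. Suppose $\mathbb F$ is finite, or $\mathbb F=\mathbb R$ and $p_2\le p_1/2$. Every correct linear index has $L=\Omega\big((n/(s\log n))^\gamma\big)$.*

**Proof:** See Appendix 2.

## 5 Implications and Conclusion

When the sketch must tolerate reordering and erasures, neither a better sketch nor a better data-independent arrangement of tables improves the exponent of SLASH. An improvement has to change the design. It could rely on a particular merge order, pass coordinates to the sketch, choose keys from the data, or trade insertion cost for query cost.

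Two questions remain open. First, Theorem 1 bounds only the geometric mean of $L_q$ and $L_u$, and we do not claim tightness when they are far apart. Second, we do not treat arbitrary keys together with cancellation. That case concerns factoring a gap-Hamming matrix into two sparse matrices. Polynomially superlinear bounds for sparse factorizations of explicit matrices were obtained only recently, for Kronecker powers [20].

## Appendix 1: Proof of Main Theorem

We cut the near point's collisions into pieces, each of which could also have come from a far point. We then spread the pieces through the stream, so that the sketch retains too little about any of them.

### A1.1 The Hard Distribution

Let $(T_t)_{t\ge0}$ be the transition matrices of a continuous-time random walk with symmetric rates on a finite set $X$. They are symmetric and positive definite, and $T_tT_{t'}=T_{t+t'}$. We write $x\sim T_tq$ for the endpoint of a walk of duration $t$ from $q$. A *$t$-pair* $(q,x)$ has $q$ uniform and $x\sim T_tq$.

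**Lemma 1.** *Each of the four spaces contains such a walk, together with a time*
$$\max\{2,1/\rho\}\le\kappa\le\max\{2,1/\rho\}+O(1/\log n),$$
*such that a 1-pair is near and a $\kappa$-pair is far, each with probability $1-o(1/n)$.*

**Proof:** Put $\epsilon=1/\ln n$ and $d=\lceil\ln^5n\rceil$.

For strings, use $\lceil\ln n\rceil$ letters. Resample each coordinate at rate $\nu$, where $e^{-\nu}=p_1+\epsilon$. After time $t$, the coordinates agree independently, with probability in $[e^{-\nu t},e^{-\nu t}+\epsilon]$. Take $\kappa=\max\{2,\ln(p_2-2\epsilon)/\ln(p_1+\epsilon)\}$ and apply Hoeffding's inequality.

For sets, map a string $x$ to $\{(j,x_j):j\in[d]\}$. An agreement fraction $p$ becomes Jaccard similarity $p/(2-p)$.

For the cube, flip each bit at rate $\epsilon$ and set $r=(1+\epsilon)\epsilon d$. The mean distance at time $t$ lies in $[\epsilon t(1-\epsilon t)d,\ \epsilon td]$. Take $\kappa=\max\{2,c+(c^2+3c)\epsilon\}$. For large $n$, the mean at time $\kappa$ is at least $cr/(1-\epsilon)$. Chernoff bounds give failure probability $e^{-\Omega(\epsilon^3d)}$.

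For Euclidean space, use the cube with $c^2$ in place of $c$. ∎

Draw $q$ and $i^*$ uniformly. Draw $x_{i^*}\sim T_1q$, and draw all other points independently from $T_\kappa q$. This is an instance with probability $1-o(1)$.

We may assume $1\le L\le n$. We will show that, for every fixed $Q$ and $U$, admissible streams can be chosen so that the average success probability is at most
$$\frac3{10}+O\Big(\Big(\frac{sL^{\kappa-1}\log^3n}{n}\Big)^{1/3}\Big).\tag{1}$$
The choice of stream may be randomized, independently of the sketch's coins. Since $L^{\kappa-1}=O(L^{1/\gamma})$, the bound (1) implies Theorem 1.

### A1.2 Hiding an Identifier in a Stream

This part uses the information method for multi-party disjointness [5, 6]. Let $h^2(P,P')=1-\sum\sqrt{PP'}$. We need two standard facts from [5]:

- The total variation distance satisfies $\mathrm{TV}\le\sqrt2\,h$.
- If a fair bit $B$ selects whether $M$ is drawn from $P$ or from $P'$, then $I(B;M)\ge h^2(P,P')$, with information measured in bits.

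The next lemma is a weak form of an inequality of Jayram [12]. We include a direct proof.

**Lemma 2.** *Let $P$ and $P'$ be the laws of two Markov chains $M_0,\dots,M_t$ with the same start and with kernels $\mathsf K_j$ and $\mathsf K'_j$. Put $\eta_j=h^2\big(\mathsf K_j(M_{j-1},\cdot),\mathsf K'_j(M_{j-1},\cdot)\big)$ and $\zeta=\mathbb E_P\sum_j\eta_j$. Then $\mathrm{TV}(P,P')\le3\zeta^{1/3}$.*

**Proof:** Fix $\eta\in(0,1)$. Let $P''$ be the process that uses $\mathsf K'_j$ at step $j$ if $\eta_1+\dots+\eta_j\le\eta$, and $\mathsf K_j$ otherwise.

Normalize the geometric mean of the kernels of $P$ and $P''$ at each step. This expresses $\sum\sqrt{PP''}$ as an average of products $\prod(1-\eta_j)$, taken over the steps that use $\mathsf K'_j$. Each product is at least $1-\eta$, so $\mathrm{TV}(P,P'')\le\sqrt{2\eta}$.

The laws $P'$ and $P''$ agree on trajectories with $\sum_j\eta_j\le\eta$. The other trajectories have $P$-probability at most $\zeta/\eta$. Hence
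$$\mathrm{TV}(P,P')=\sum(P-P')_+\le\sqrt{2\eta}+\zeta/\eta.$$
Take $\eta=\zeta^{2/3}$. The cases $\zeta=0$ and $\zeta\ge1$ are immediate. ∎

A *plan* is a sequence $W=(W_1,\dots,W_t)$ of sets of keys, some of which may be empty.

**Lemma 3.** *Fix $q$ and the key maps. Give the identifiers independent, identically distributed triples $(W_i,J_i,B_i)$ with independent components. Here $W_i$ is a plan, $B_i$ is a fair bit, and $J_i\in\{0,\dots,t\}$ satisfies $\Pr[J_i=j]=\pi_j>0$ for $j\ge1$.*

*The stream has $t$ phases, each ordered by identifier. In phase $j$, identifier $i$ emits the keys $W_{i,j}$ if $J_i=j$ and $B_i=1$. The exception is an independent uniform identifier $i^*$, which emits $W_{i^*,j}$ in every phase. Then*
$$\Pr[i^*\text{ is listed}]\le\frac15+3\Big(\frac sn\sum_{j=1}^t\frac1{\pi_j}\Big)^{1/3}.$$

**Proof:** Fix the sketch's random string. Consider first the *null* experiment, which has no exceptional identifier. Let $M_j$ be the state after phase $j$, and let $D$ consist of all plans and all indices $J_i$.

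Fix $i$, and condition on $D$ except for $J_i$. Different phases then use independent bits, so the states form a Markov chain whether $i$ is always silent or always emits. Let $\mathsf K_j$ and $\mathsf K'_j$ be the kernels in these two cases. Let $\eta_{i,j}$ be the corresponding quantity of Lemma 2, evaluated along the silent chain.

Given $D$ and $M_{j-1}$, the bits $B_i$ with $J_i=j$ are independent and fair. Their mutual informations with $M_j$ therefore sum to at most $s$. An identifier with $J_i=j$ is silent before phase $j$, so its term is at least $\eta_{i,j}$. Taking expectations gives
$$\pi_j\sum_i\mathbb E\,\eta_{i,j}\le s.$$
By Lemma 2 and Jensen's inequality, silencing $i^*$ changes the probability that it is listed by at most $3(\frac sn\sum_j1/\pi_j)^{1/3}$.

Finally, in the null experiment $\Pr[i\text{ listed}\mid B_i=0]\le2\Pr[i\text{ listed}]$. The right side averages to at most $1/5$ over $i$. ∎

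### A1.3 Sketches of Identifiers: Case (a)

For families of functions on $X$ indexed by keys, write $\langle\phi,\psi\rangle=\sum_a\mathbb E_x\phi_a(x)\psi_a(x)$. The operator $T_t$ acts on each component.

The next lemma shows that correlating the keys cannot confine the false collisions to a few points. Its spectral step is the convexity argument of [17].

**Lemma 4.** *For an integer $\theta\ge1$, let $m(t)=\mathbb E\min\{f(q,x),\theta\}$ over $t$-pairs. For every $\kappa\ge2$,*
$$m(\kappa)\ge m(1)^\kappa L^{1-\kappa}.$$

**Proof:** Put $m=m(1)$, and assume $m>0$. For each pair, choose a set $R'(q,x)\subseteq R(q,x)$ of size $\min\{f(q,x),\theta\}$. For a 1-pair, define nonnegative functions by
$$\phi_a(q)^2=\Pr[a\in R'\mid q],\qquad\psi_a(x)^2=\Pr[a\in R'\mid x].$$
Then $\|\phi\|^2=\|\psi\|^2=m$. Moreover,
$$\mathbb E\sum_{a\in R'}\phi_a(q)^{-2}=\mathbb E\,|\{a:\phi_a(q)>0\}|\le L_q,$$
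and the same sum for $\psi$ is at most $L_u$. Two applications of Cauchy–Schwarz give
$$m^2\le\Big(\mathbb E\sum_{a\in R'}\phi_a(q)\psi_a(x)\Big)\Big(\mathbb E\sum_{a\in R'}\frac1{\phi_a(q)\psi_a(x)}\Big)\le\langle\phi,T_1\psi\rangle\,L.$$

Since $T_1$ is positive definite, one of $\langle\phi,T_1\phi\rangle$ and $\langle\psi,T_1\psi\rangle$ is at least $m^2/L$. The statement is symmetric in $Q$ and $U$, so assume it is the second. Expand $\psi$ in eigenvectors of $T_1$, and apply Jensen's inequality to the convex function $\lambda\mapsto\lambda^{\kappa-1}$. This gives
$$\langle\psi,T_{\kappa-1}\psi\rangle\ge m\,(m/L)^{\kappa-1}.$$

Now continue the walk to $x'\sim T_{\kappa-1}x$. Then $(q,x')$ is a $\kappa$-pair, and $|R'(q,x)\cap U(x')|\le\min\{f(q,x'),\theta\}$. Therefore
$$m(\kappa)\ge\sum_a\mathbb E\big[\psi_a(x)^2\,\mathbf 1[\psi_a(x')>0]\big]\ge\sum_a\mathbb E[\psi_a(x)\psi_a(x')].$$
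The last step uses the exchangeability of $(x,x')$ and the inequality $(u^2+v^2)/2\ge uv$. The right side equals $\langle\psi,T_{\kappa-1}\psi\rangle$. ∎

**Proof of (1) in case (a):** Define
$$\Gamma=\sum_{0\le j\le\log_2L}2^{-j(1-2/\kappa)},\qquad\delta=\tfrac14L^{1-\kappa}(10\Gamma)^{-\kappa}.$$
If $\rho<1/2$, then $\Gamma=O(1)$. Otherwise $\kappa=2+O(1/\log n)$ and $\Gamma=O(\log n)$. In both cases $1/\delta=O(L^{\kappa-1}\log^2n)$.

Let $x'\sim T_\kappa q$. Call a 1-pair $(q,x)$ *exposed* if $\theta=f(q,x)\ge1$ and $\mathbb E_{x'}\min\{f(q,x'),\theta\}<\delta\theta^2$. If it is exposed and $2^j\le\theta<2^{j+1}$, then $q$ belongs to
$$G_j=\{q:\ \mathbb E_{x'}\min\{f(q,x'),2^j\}<4\delta\,4^j\}.$$
Let $g_j=\Pr[q\in G_j,\ f(q,x)\ge2^j]$. Replace $Q(q)$ by the empty set outside $G_j$, and apply Lemma 4 with threshold $2^j$. We get $(g_j2^j)^\kappa L^{1-\kappa}\le4\delta4^j$, that is,
$$g_j\le\frac{2^{-j(1-2/\kappa)}}{10\Gamma}.$$
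Since $f\le L$, a 1-pair is exposed with probability at most $1/10$.

Condition on a pair $(q,x_{i^*})$ that is not exposed. If $\theta=0$, the empty stream is admissible, and the success probability is at most $1/10$. Otherwise,
$$\sum_{b=1}^{\theta}\Pr[f(q,x')\ge b]\ge\delta\theta^2.$$
Because $\sum_b b^{-2}<2$, some $b\le\theta$ has $\pi:=\Pr[f(q,x')\ge b]\ge\delta\theta^2/(2b^2)$. Put $t=\lceil\theta/b\rceil\le2\theta/b$, so that $t^2/\pi\le8/\delta$.

Split the near point's keys into $t$ sets of size at most $b$, and give every identifier this plan. A far point with at least $b$ collisions picks $J_i$ uniformly from $[t]$. The other far points take $J_i=0$. The sketch ignores keys, so a far point can realize its piece with any of its own collisions, and the stream is admissible. Lemma 3 applies with $\sum_j1/\pi_j=t^2/\pi\le8/\delta$. Adding the probability of exposure gives (1). ∎

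### A1.4 Sketches That Read Keys: Cases (b) and (c)

Now the far points must reproduce the near point's actual keys. For case (b) we use a theorem of Sağlam.

**Theorem [19].** *Let $S$ be a symmetric substochastic matrix, let $u,v$ be nonnegative unit vectors, and put $m_t=\langle v,S^tu\rangle$. Then $m_{t+2}\ge m_t^{1+2/t}$ for every integer $t\ge1$.*

Apply this repeatedly to $S=T_{1/N}$, and let $N\to\infty$ through even integers. For nonnegative unit families $u,v$ and real $t\ge1$, we obtain
$$\langle v,T_tu\rangle\ge\langle v,T_1u\rangle^t.\tag{2}$$

**Lemma 5.** *Assume (b) or (c). Draw a 1-pair $(q,x)$, and then $l$ independent points from $T_{\kappa-1}x$. The expected number of keys of $R(q,x)$ that lie in none of their $U$-sets is at most $L\,l^{-1/(\kappa-1)}$.*

**Proof:** Let $\chi^Q_a(q)=\mathbf 1[a\in Q(q)]$ and $\chi^U_a(x)=\mathbf 1[a\in U(x)]$, and set
$$w_a=\chi^U_a\,(1-T_{\kappa-1}\chi^U_a)^l.$$
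The expectation in question is $E=\langle\chi^Q,T_1w\rangle$. We have $0\le w\le\chi^U$. Since $p(1-p)^l\le1/l$ on $[0,1]$,
$$\langle w,T_{\kappa-1}w\rangle\le\langle\chi^U,T_{\kappa-1}w\rangle\le L_u/l.$$

In case (b), $\chi^Q=\chi^U$, and (2) gives
$$E^{\kappa-1}\le(\|\chi^U\|\,\|w\|)^{\kappa-2}\,L/l\le L^{\kappa-1}/l.$$

In case (c), $\kappa-1\ge2$. Cauchy–Schwarz and Jensen's inequality on the spectrum give
$$E^2\le L_q\langle w,T_2w\rangle\le L_q\,\|w\|^{2-\frac4{\kappa-1}}\,(L_u/l)^{\frac2{\kappa-1}}\le L^2\,l^{-\frac2{\kappa-1}}.\qquad∎$$

**Proof of (1) in cases (b) and (c):** Put
$$H=\lceil(\kappa-1)\log_2(20L)\rceil,\qquad u_\ell=L\,2^{-\ell/(\kappa-1)},\qquad t_\ell=\min\{2^\ell,\lfloor20(H+1)u_{\ell-1}\rfloor\}.$$

*The plan.* Given $q$, draw $x\sim T_1q$. For each level $\ell=0,\dots,H$, draw $2^\ell$ independent *helpers* from $T_{\kappa-1}x$. Process the helpers one by one, in order of level. The *piece* of a helper $x'$ consists of the keys of $R(q,x)\cap U(x')$ that are not in an earlier piece.

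Within each level, sort the helpers so that those with nonempty pieces come first. The plan lists the first $t_\ell$ pieces of every level $\ell$. Call it *complete* if these pieces partition $R(q,x)$.

By Lemma 5, the expected number of keys still uncovered before level $\ell$ is at most $u_{\ell-1}$. For $\ell=0$, this follows from $f\le L$. The number of nonempty pieces at level $\ell$ is at most the number of these keys. By Markov's inequality, it exceeds $t_\ell$ with probability at most $1/(20(H+1))$. Some key remains uncovered after the last level with probability at most $u_H\le1/20$. Averaged over $q$, the plan is therefore complete with probability at least $9/10$.

*The instance.* Given $q$, run this construction independently for every identifier. For $i^*$, the data point is its own $x$.

Every other identifier picks a uniform level $\ell$ and a uniform position among the $2^\ell$ sorted helpers. Its data point is the helper in that position. Its index $J_i$ is the corresponding phase if the position is at most $t_\ell$, and $0$ otherwise.

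The index $J_i$ is independent of the plan. A uniform position selects a uniform helper regardless of the sorting, so the data point has law $T_\kappa q$. We have thus generated the hard distribution. Each of these points collides with $q$ on every key of its own piece. So the stream of Lemma 3 is admissible whenever the plan of $i^*$ is complete.

*The bound.* A phase at level $\ell$ has $\pi_j=2^{-\ell}/(H+1)$. Since $\kappa\ge2$, we have $u_{\ell-1}\le2u_\ell$, and $2^\ell u_\ell$ is nondecreasing in $\ell$. Hence
$$\sum_j\frac1{\pi_j}=(H+1)\sum_{\ell=0}^Ht_\ell2^\ell\le40(H+1)^3\,2^Hu_H=O(L^{\kappa-1}\log^3n).$$
Apply Lemma 3 for each $q$, and add the probability $1/10$ of an incomplete plan. This gives (1) and completes the proof of Theorem 1. ∎

## Appendix 2: Proof of Theorem 3

Identify $z\in\{0,1\}^d$ with a subset of $[d]$, and write $z^S=\mathbf 1[S\subseteq z]$. Let $\mu_p$ be the distribution that includes each coordinate independently with probability $p$.

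### A2.1 Sparse Polynomials Cannot Cancel Too Often

Part (i) below is a biased relative of the Karpinski–Luby bound for sparse polynomials over $\mathbb F_2$ [13].

**Lemma 6.** *Let $P(z)=\sum_{S\in\mathcal G}v_Sz^S$, let $W=\sum_{S\in\mathcal G}p^{-|S|}$, and let $z\sim\mu_p$.*

*(i) If the coefficients lie in an abelian group, then $\mathbf 1[P([d])\ne0]\le W\Pr[P(z)\ne0]$.*

*(ii) If they lie in a Euclidean space and $p\le1/2$, then $\min\{1,\|P([d])\|^2\}\le W\,\mathbb E\min\{1,\|P(z)\|^2\}$.*

**Proof:** (i) Suppose $P([d])\ne0$. For any set $A$, fixing the variables in $A$ to 1 leaves a nonzero polynomial. Take an inclusion-minimal monomial of it with a nonzero coefficient. This monomial equals $S\setminus A$ for some $S\in\mathcal G$, and minimality gives $P(A\cup S)\ne0$. With $A\sim\mu_p$,
$$1\le\sum_S\Pr[P(A\cup S)\ne0]=\sum_S\Pr[P(z)\ne0\mid z\supseteq S]\le W\Pr[P(z)\ne0].$$

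(ii) Expand $P$ in the orthonormal basis $e_T=\prod_{j\in T}(z_j-p)/\sqrt{p(1-p)}$. Only subsets of members of $\mathcal G$ appear. Since $p\le1/2$, we have $e_T^2\le((1-p)/p)^{|T|}$ everywhere. These bounds sum to $p^{-|S|}$ over $T\subseteq S$.

Cauchy–Schwarz now gives $M:=\max_z\|P(z)\|^2\le W\,\mathbb E\|P\|^2$. If $M>0$, then $\min\{1,\|P\|^2\}\ge\|P\|^2\min\{1,M\}/M$ pointwise. Taking expectations proves the claim. ∎

### A2.2 Hiding the Near Point

We mask the near point with random weights, as in lower bounds for sparse recovery [18]. Assume $1\le L\le n$. Put
$$\epsilon=1/\ln n,\qquad\alpha=p_1+\epsilon,\qquad\beta=\min\{p_2-\epsilon,\alpha^2\}=\alpha^\kappa.$$
Then $\kappa\ge2$ and $\kappa-1=1/\gamma+O(\epsilon)$.

Fix $q$ and the coins of the index. A point with identifier $i$ that agrees with $q$ exactly on the set $z$ contributes $P_i(z)=\sum_{S\in\mathcal F}v_{i,S}z^S$, times its weight.

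Draw $z_1,\dots,z_n\sim\mu_\beta$ and weights $\sigma_1,\dots,\sigma_n$, all independently. Over a finite field the weights are uniform, and we set $\tau=1$. Over $\mathbb R$ they are centered Gaussians with standard deviation $\tau=(4\ln n)^{-1/2}$. Replace a uniformly chosen point $i$ by a point with agreement set $z^*\sim\mu_\alpha$ and weight 1. With probability $1-o(1)$, this is an instance with legal weights. We compare
$$y^-=\sum_{j\ne i}\sigma_jP_j(z_j),\qquad y=y^-+P_i(z^*),\qquad y^0=y^-+\sigma_iP_i(z_i).$$
The index observes $y$. The vector $y^0$ is independent of $i$, so on input $y^0$ the index would list $i$ with probability at most $1/10$.

**Visibility of a vector.** Let $A_i$ be the matrix with columns $P_j(z_j)$ for $j\ne i$. Define
$$N_i(v)=\begin{cases}\mathbf 1[v\notin\operatorname{range}A_i]&\text{over a finite field},\\ \min\{1,\ \inf\{\|u\|^2:A_iu=v\}\}&\text{over }\mathbb R.\end{cases}$$
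Given the agreement sets, adding $v$ changes the law of $y^-$ by at most $\sqrt{N_i(v)}/\tau$ in total variation. Over a finite field, this holds because $y^-$ is uniform on the range of $A_i$. Over $\mathbb R$, adding $A_iu$ amounts to shifting the Gaussian weights by $u$.

**Far points are rarely visible.** We claim that
$$\sum_iN_i(P_i(z_i))\le2s.\tag{3}$$
Over a finite field, at most $s$ of the vectors lie outside the span of the others.

Over $\mathbb R$, let $\Pi$ be the projection onto the row space of the matrix of all $n$ columns. Put $\lambda_i=\Pi_{ii}$, so that $\sum_i\lambda_i\le s$. Column $i$ of $I-\Pi$ is a linear relation among the $n$ vectors. If $\lambda_i<1$, it expresses $P_i(z_i)$ as $A_iu$ with $\|u\|^2=\lambda_i/(1-\lambda_i)$. Thus $N_i(P_i(z_i))\le2\lambda_i$ in all cases, which proves (3).

**The near point is rarely visible.** Let
$$\Lambda=\sum_{S\in\mathcal F,\ S\subseteq z^*}\alpha^{-|S|}.$$
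Its mean is at most $L$, so $\Lambda\le10L$ with probability at least $9/10$.

Put $p=\alpha^{\kappa-1}$ and draw $z'\sim\mu_p$, so that $z^*\cap z'\sim\mu_\beta$. For fixed $z^*$, the polynomial $z'\mapsto P_i(z^*\cap z')$ has
$$W=\sum_{S\in\mathcal F,\ S\subseteq z^*}\alpha^{-(\kappa-1)|S|}\le\Lambda^{\kappa-1},$$
because $\kappa-1\ge1$.

Condition on $A_i$ and apply Lemma 6 to this polynomial. Over a finite field, use part (i) in the quotient by the range of $A_i$. Over $\mathbb R$, we have $p\le p_2/p_1\le1/2$. Use part (ii) with the squared norm $v^{\mathsf T}(A_iA_i^{\mathsf T}+\eta I)^{-1}v$, and let $\eta\downarrow0$. In both cases, (3) gives
$$\mathbb E\big[N_i(P_i(z^*))\,\mathbf 1[\Lambda\le10L]\big]\le(10L)^{\kappa-1}\,\mathbb E\,N_i(P_i(z_i))\le(10L)^{\kappa-1}\,\frac{2s}n.$$

**Conclusion.** Pass from $y$ to $y^-$, and then to $y^0$. Over $\mathbb R$, the second step costs an extra factor $\mathbb E\max\{1,|\sigma_i|\}\le2$. By Jensen's inequality, the success probability is at most
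$$\frac1{10}+\frac1{10}+\frac3\tau\sqrt{\frac{2s(10L)^{\kappa-1}}n}.$$
This holds for every value of the coins, and correctness requires an average of at least $1/2-o(1)$. Hence $L^{\kappa-1}=\Omega(n/(s\log n))$. Since $L^{\kappa-1}=O(L^{1/\gamma})$, Theorem 3 follows. ∎
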